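# A Squared-Tail Threshold for the Estimation of Average Treatment Effects with Exchangeable Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates of the average treatment effect (ATE) can become extreme when propensity scores approach zero. The Robust Causal Learning (RCL) method of Huang et al. tries to prevent this by dropping inverse weights and reusing residuals across units. We determine how much such reuse can achieve. We assume ignorability, positivity, and additive outcome noise that is independent of covariates and treatment and has an unknown law. Let a concave function $\omega$ bound the population share of a covariate set in terms of its treated share, and let $S$ bound the outcome tail, both up to unknown constants. Then a pointwise consistent estimator exists if and only if $\int_0^\infty\omega(S(y)^2)\,dy<\infty$. With $q\ge1$ outcome moments and $a>0$ inverse propensity moments, the criterion is $a(2q-1)\ge1$. It is attained by an estimator that uses no propensity score. For polynomial overlap and tails, and sufficiently light-tailed noise, we also find the exact exponent with which regression error turns into ATE error. This exponent is optimal among propensity-free estimators that are consistent at bounded, strictly overlapping laws when given the true regression.

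## I. Introduction

Observational studies in medicine and economics often contain groups that almost never receive a given treatment. A few treated units must then represent many untreated ones. If outcomes are unbounded, these few units can move an estimate of the average treatment effect (ATE) arbitrarily far.

The direct regression (DR) estimator averages fitted outcomes. Inverse probability weighting (IPW) and double machine learning (DML) [2] divide by a fitted propensity score. Huang et al. [1] call the resulting instability *error compounding*. Their Robust Causal Learning (RCL) method uses polynomial weights modelled on [3], and replaces each counterfactual residual by a residual drawn from the treated units. This step treats residuals as exchangeable across units. The statistical guarantee proved in [1] is consistency, under rate conditions on the nuisance estimates. We ask how far consistency can be extended by *any* method that uses exchangeable residuals.

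Under strict overlap, the error of DML is minimax optimal for black-box nuisance estimates and a binary treatment [4], [5]. Under weak overlap, root-$N$ estimation can be impossible [6], and trimming destroys double robustness [7]. Dorn [8] gives nuisance rates under which clipped DML remains valid, and Testa et al. [9] clip the correction term instead.

The closest positive result is that of Sharpnack [10]. He proves consistency of nearest-neighbour matching without smoothness or boundedness, by pairing moments of the weights and outcomes through Hölder's inequality. With $q$ outcome moments and $a$ inverse propensity moments, such a pairing requires $a(q-1)\ge1$. The closest negative result is that of Robins and Ritov [11], [12]. It excludes uniform consistency but leaves open consistency at every fixed law.

Our contributions concern independent additive noise of unknown law.

1. We give a necessary and sufficient condition for consistency at every law of a class defined by overlap and tail bounds. For moment classes it reads $a(2q-1)\ge1$, which is Hölder's condition with twice as many outcome moments.
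2. We attain the threshold by trimming fitted outcomes. The trimming fraction comes from an inequality obtained by swapping the residuals of two units.
3. Beyond the threshold, we show that every estimator meeting a minimal consistency requirement diverges along a subsequence at one fixed law. This happens even with suitably chosen convergent estimates of both nuisance parameters.
4. For polynomial classes with light-tailed noise, we find the optimal error-compounding exponent of propensity-free estimators meeting the same requirement.

Three ideas are borrowed. Hiding confounding at a fine scale comes from [11]. Building one bad law against a whole sequence of estimators is classical in learning theory [13]; see [14] for a recent impossibility result with unbounded losses. Checking the independence of residuals is standard for additive noise models [15]. To our knowledge, the squared-tail criterion, the trimming rule, and the construction that disguises part of the regression function as noise are new.

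Section II fixes the model. Section III states the method and its limits, and Section IV interprets them. Section V concludes, and Section VI contains the proofs.

## II. Preliminaries

### A. The Problem Setup

Let $\mathbf Z\in\mathbb R^p$ be the covariates, $D\in\{d^1,\dots,d^n\}$ the treatment, and $Y^i$ the potential outcome under $d^i$. The ATE is $\theta^{i,j}=\mathbb EY^i-\mathbb EY^j$. We fix one arm and write

$$T=\mathbf 1_{\{D=d^i\}},\qquad Y=Y^i,\qquad \theta=\mathbb EY,$$

$$g(\mathbf Z)=\mathbb E[Y\mid\mathbf Z],\qquad \pi(\mathbf Z)=\mathbb E[T\mid \mathbf Z].$$

The data are $N$ independent copies of $(\mathbf Z,T,TY)$.

**Assumption 1 (Positivity and integrability).** $0<\pi(\mathbf Z)<1$ almost surely, and $\mathbb E|Y|<\infty$.

**Assumption 2 (Exchangeable residuals).** The residual $\xi=Y-g(\mathbf Z)$ is independent of $(\mathbf Z,T)$. Its law is unknown and may be degenerate.

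Assumption 2 implies ignorability. It formalizes the premise of the resampling step in [1], and is stronger than a conditional mean-zero restriction. Every law below satisfies both assumptions. No smoothness is assumed.

Positive results extend to the ATE by applying them to each arm. For negative results, give the other arms zero outcomes and equal shares of $1-\pi$. Their data can then be simulated, and $\theta^{i,j}=\theta$.

Write $Q(E)=\mathbb P(E,\,T=1)$ for the *treated mass* of an event $E$. A *modulus* is a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(v)>0$ for $v>0$. It is nondecreasing and subadditive, and $\omega(\lambda v)\le\lambda\omega(v)$ for $\lambda\ge1$. A *tail envelope* is a nonincreasing integrable function $S:[0,\infty)\to(0,1]$.

**Definition 1 (Overlap and tail class).** A law belongs to $\mathcal P(\omega,S)$ if, for some $C\ge1$ depending on the law,

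$$\mathbb P(\mathbf Z\in A)\le C\,\omega\big(Q(\mathbf Z\in A)\big)\quad\text{for all Borel }A,\tag{1}$$

$$\mathbb P(|Y|>Cy)\le C\,S(y)\quad\text{for all }y\ge0.\tag{2}$$

For example, the common condition $\mathbb P(\pi\le t)=O(t^a)$ is equivalent to (1) with $\omega(v)=v^{a/(1+a)}$. Both directions appear in the proof of Corollary 4.

### B. Sound Estimators and Outcome-Robust Estimators

An estimator may be randomized and may receive functions $(\hat g,\hat\pi)$ as inputs. For fixed inputs it must be measurable in the data. We measure the regression input only on treated units, through

$$\varepsilon(\hat g)=\mathbb E\big[T\min\{1,|\hat g(\mathbf Z)-g(\mathbf Z)|\}\big].$$

Call a law *regular* if $Y$ is bounded and $\pi$ is bounded away from $0$ and $1$. Regular laws belong to every class $\mathcal P(\omega,S)$.

**Definition 2.** An estimator is *sound* if it is consistent at every regular law when given the true $(g,\pi)$. It is *outcome-robust* if this remains true when $g$ is replaced by any fixed bounded function.

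Soundness is a minimal requirement. Outcome-robustness is one half of double robustness.

**Example 1 (DR, IPW and DML).** By the law of large numbers, all three are sound, and IPW and DML are outcome-robust.

**Example 2 (RCL).** With $(r,k)=(2,1)$, Algorithm 1 of [1] weights observed and resampled residuals by $(T-\hat\pi)^2$, divided by its sample mean. Take a regular law, $\hat\pi=\pi$, and bounded $h=g-\hat g$. The estimation error converges in probability to

$$\frac{\mathbb E[\pi(1-\pi)^2h]+\mathbb E[(1-\pi)\pi^2]\,\mathbb E[h\mid T=1]}{\mathbb E[\pi(1-\pi)]}-\mathbb Eh .$$

The choice $(2,2)$ has the same limit, because its additional coefficient tends to zero. Setting $h=0$ shows that both estimators are sound.

Now let $\pi$ equal $1/4$ or $1/2$ with equal probability, and let $h=\mathbf 1_{\{\pi=1/4\}}$. The limit is $9/28+11/84-1/2=-1/21$. Thus these two estimators do not have the double robustness stated in [1].

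## III. The Proposed Method and Its Limits

### A. Construction of the Swap Statistic

Suppose that a fitted value is very large while the outcome is moderate. The fitted residual must then be very large too. Exchangeability limits how often this can happen for a correct fit.

To see why, pair such a unit with one whose fitted value and residual are both small, and swap the residuals. Both outcomes become large. The probability of the original pair is therefore at most the *square* of an outcome tail probability.

Put $\hat\xi=Y-\hat g(\mathbf Z)$. For $y\ge1$, define

$$\begin{aligned}
J_y&=\{|\hat g|>4y,\ |\hat\xi|>4y\},& B_y&=\{|\hat g|\le y,\ |\hat\xi|\le y\},\\
U_y&=\{|Y|>y\},& V_y&=\{|Y|>y,\ |\hat\xi|>2y\},
\end{aligned}$$

and

$$\Delta=\sup_{y\ge1}\big[Q(J_y)Q(B_y)-Q(U_y)Q(V_y)\big]_+ .\tag{3}$$

**Lemma 1 (Swap inequality).** Under Assumptions 1 and 2, every measurable $\hat g$ satisfies $\Delta\le3\varepsilon(\hat g)$.

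All four terms in (3) involve treated units only. Hence $\Delta$ can be estimated without knowing the noise law or the propensity score.

### B. Establishment of the Trimmed Estimator

Let $\delta_N=\sqrt{(\log N)/N}$. Let $\psi$ be a nonnegative nondecreasing function with $\psi(v)\to0$ as $v\downarrow0$.

**Algorithm 1.**

1. **Input:** $N\ge2$ observations, and a regression estimate $\hat g$ independent of them.
2. Compute $\hat\Delta$ from (3), replacing $Q(E)$ by the fraction of the $N$ units that are treated and satisfy $E$.
3. Set $\hat t=\psi(\hat\Delta+4\delta_N)+2\delta_N$.
4. Among all $N$ fitted values $\hat g(\mathbf Z_m)$, replace the $\min\{N,\lceil N\hat t\rceil\}$ largest in absolute value by zero.
5. **Return** the average $\hat\theta_\psi$ of the resulting $N$ values.

The governing quantity is

$$\mathcal I(\omega,S)=\int_0^\infty\omega\big(S(y)^2\big)\,dy.$$

**Theorem 2 (Sufficiency).** Suppose that $\mathcal I(\omega,S)<\infty$ and $\psi(v)/\omega(v)\to\infty$ as $v\downarrow0$. For example, take $\psi=\sqrt\omega$. At every law in $\mathcal P(\omega,S)$, if $\varepsilon(\hat g_N)\to0$ in probability, then $\hat\theta_\psi\to\theta$ in probability.

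A suitable $\hat g_N$ always exists. Stone [16] proved that $k$-nearest-neighbour regression in $\mathbb R^p$, with ties averaged, converges in $L^1$ of the training distribution for every integrable response. It suffices that $k\to\infty$ and that $k$ is a vanishing fraction of the sample size. We can fit it to the treated units in one half of the data and run Algorithm 1 on the other half.

### C. Necessity of the Squared-Tail Condition

**Theorem 3 (Necessity).** Suppose that $\mathcal I(\omega,S)=\infty$, and let $\tilde\theta_N$ be a sound estimator. Fix a mean-zero law $F$ with bounded support. There exist a law in $\mathcal P(\omega,S)$ with standard Gaussian covariates and noise law $F$, deterministic inputs $(\hat g_N,\hat\pi_N)$, and sample sizes $N_1<N_2<\cdots$ such that

$$\|\hat\pi_N-\pi\|_\infty\to0,\qquad \mathbb E\big[T|\hat g_N-g|\big]\to0,$$

and yet

$$\mathbb P\big(\tilde\theta_{N_j}>j\big)\ge1-2^{1-j}\quad\text{for every }j.$$

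If the estimator is outcome-robust, one can also arrange that $\mathbb E|\hat g_N-g|\to0$.

An estimator that ignores its inputs and is consistent on $\mathcal P(\omega,S)$ is sound. Therefore **a pointwise consistent estimator based on the data alone exists on $\mathcal P(\omega,S)$ if and only if $\mathcal I(\omega,S)<\infty$.**

The last assertion of Theorem 3 bears on the aim of [1]. Beyond the threshold, every doubly robust estimator gives extreme estimates in some situation where both nuisance estimates converge and DR is consistent. Changing the algebraic form of the weights cannot prevent this.

The inputs in Theorem 3 converge at no prescribed rate, so there is no conflict with results that assume nuisance rates. Also, the estimator is not told $F$: the proof uses its soundness under other noise laws.

**Corollary 4 (Moment threshold).** Let $q\ge1$ and $a>0$. Consider all laws satisfying Assumptions 1 and 2 with $\mathbb E|Y|^q<\infty$ and $\mathbb E\pi^{-a}<\infty$. An estimator based on the data alone that is consistent at each of these laws exists if and only if

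$$a(2q-1)\ge1 .$$

Algorithm 1, with nearest-neighbour regression and $\psi(v)=1/\log(1+1/v)$, works for all such pairs $(a,q)$ simultaneously.

### D. The Optimal Error-Compounding Exponent

Fix $0<\beta<1$, $q>1$ and $K\ge4$, with $2q\beta>1$. Let $\mathcal P_K$ contain the laws satisfying Assumptions 1 and 2 and, for all Borel $A$ and $y>0$,

$$\mathbb P(\mathbf Z\in A)\le KQ(\mathbf Z\in A)^\beta,\qquad \mathbb P(|Y|>y)\le Ky^{-q},\qquad \mathbb P(|\xi|>y)\le Ky^{-q^2}.$$

Gaussian noise meets the last condition for a suitable $K$. Define

$$\rho=\min\Big\{\beta\Big(1-\frac1q\Big),\ 2\beta-\frac1q\Big\}.$$

**Theorem 5 (Sharp exponent).** There are constants $C,\varepsilon_0>0$, depending only on $(\beta,q,K)$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.

(a) Algorithm 1 with $\psi(v)=K(4K)^{1/\beta}v^\beta$ is sound. For every law in $\mathcal P_K$ and every $\hat g$ with $\varepsilon(\hat g)\le\varepsilon$, with probability at least $1-10N^{-2}$,

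$$|\hat\theta_\psi-\theta|\le C(\varepsilon+\delta_N)^\rho .$$

(b) Let $\tilde\theta_N$ be any sound estimator that receives no propensity input. For all sufficiently large $N$, depending on the estimator and $\varepsilon$, there are a law in $\mathcal P_K$ and a $\hat g$ with $\varepsilon(\hat g)\le\varepsilon$ such that

$$\mathbb P\big(|\tilde\theta_N-\theta|\ge\varepsilon^\rho/8\big)\ge0.9 .$$

The estimator in (a) uses $K$ and $\beta$, but neither $q$ nor $\varepsilon$. The optimality concerns the dependence on $\varepsilon$. We do not claim that the sampling term $\delta_N^\rho$ is optimal.

## IV. Analytical Studies

*a) Required overlap.* The table lists the smallest order $a$ of inverse propensity moment allowed by each condition.

| Outcome moments $q$ | Hölder pairing | Corollary 4 |
|---|---|---|
| $1$ | no finite $a$ | $1$ |
| $3/2$ | $2$ | $1/2$ |
| $2$ | $1$ | $1/3$ |
| $4$ | $1/3$ | $1/7$ |

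For outcomes with finite variance, $\mathbb E\pi^{-1/3}<\infty$ suffices, and no smaller moment does.

*b) Two sources of error.* The first term in $\rho$ arises when the regression misses a rarely treated group with large outcomes. The second arises when it assigns large outcomes to a rarely treated group that has none. In the second case, a fine-scale component of $g$ makes the resulting large residuals look like noise everywhere.

The second source dominates when $\beta<1/(q+1)$. Its exponent reaches zero at $2q\beta=1$, exactly where $\mathcal I$ diverges. With $q=2$ and $\beta=a/(1+a)$,

$$\rho=\frac{3a-1}{2(1+a)}\quad\text{for }\tfrac13<a\le\tfrac12,\qquad \rho=\frac{a}{2(1+a)}\quad\text{for }a\ge\tfrac12 .$$

## V. Conclusion

With independent additive noise of unknown law, the ATE is consistently estimable on an overlap and tail class exactly when the squared-tail integral converges. In that case a trimmed regression average succeeds without a propensity score. Otherwise every sound estimator can be made to diverge, even with convergent nuisance estimates. Two questions remain open: the best sampling term in Theorem 5, and the exponent when the noise is as heavy-tailed as the outcome.

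## VI. Appendices

### A. Proofs of the Upper Bounds

Throughout, $h=g-\hat g$, so that $\hat\xi=\xi+h$.

**Proof of Lemma 1.** Write $\varepsilon=\varepsilon(\hat g)$, so that $Q(|h|>1)\le\varepsilon$. For $y\ge1$, put

$$\begin{aligned}
c_1&=Q(|g|>3y,\,|\xi|>3y),&c_2&=Q(|g|\le2y,\,|\xi|\le2y),\\
c_3&=Q(|g|>3y,\,|\xi|\le2y),&c_4&=Q(|g|\le2y,\,|\xi|>3y).
\end{aligned}$$

By Assumption 2, each term factors into a treated mass for $g$ and a probability for $\xi$. Hence $c_1c_2=c_3c_4$. Comparing events on $\{|h|\le1\}$ gives

$$Q(J_y)\le c_1+\varepsilon,\qquad Q(B_y)\le c_2+\varepsilon,\qquad c_4\le Q(V_y)+\varepsilon .$$

Also $c_3\le Q(U_y)$. Since all masses are at most one,

$$Q(J_y)Q(B_y)\le c_1c_2+2\varepsilon\le Q(U_y)Q(V_y)+3\varepsilon.\qquad\square$$

Both upper bounds follow from one finite-sample inequality.

**Proposition 6.** Suppose that (1) holds with $C=1$. Choose $v_0\in(0,1]$ with $\omega(v_0)\le1/4$. Let $\varepsilon(\hat g)\le\varepsilon\le v_0$, put $\eta=3\varepsilon+8\delta_N$, and suppose that $\psi\ge\omega/v_0$ on $(0,\eta]$. Define

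$$y_0=1+12\,\mathbb E|Y|,\qquad R(y)=\mathbb P(|Y|>y)+v_0^{-1}\omega\big(Q(U_y)Q(V_y)\big).$$

With probability at least $1-10N^{-2}$, for all $M\ge y_0$,

$$|\hat\theta_\psi-\theta|\le25M\{\psi(\eta)+\delta_N\}+6\int_M^\infty R(y)\,dy.\tag{4}$$

**Proof.** *Step 1: from treated units to the population.* Let $\phi(\mathbf Z,Y)\in[0,1]$ and $\bar\phi=\mathbb E[\phi\mid\mathbf Z]$. By (1), Jensen's inequality and ignorability,

$$\mathbb E\phi=\int_0^1\mathbb P(\bar\phi>u)\,du\le\omega\Big(\int_0^1Q(\bar\phi>u)\,du\Big)=\omega(\mathbb E[T\phi]).\tag{5}$$

In particular, $\mathbb E\min\{1,|h|\}\le\omega(\varepsilon)\le1/4$.

*Step 2: sampling error.* We use the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [17]. It states that an empirical distribution function differs from its mean by more than $\delta$ in supremum norm with probability at most $2e^{-2N\delta^2}$.

Intersected with $\{T=1\}$, each of the families $J_y,B_y,U_y,V_y$ consists of upper or lower level sets of one extended-real variable. Apply the inequality to these four variables and to $\hat g(\mathbf Z)$. With probability at least $1-10N^{-2}$, all five deviations are at most $\delta_N$. We work on this event. Then $|\hat\Delta-\Delta|\le4\delta_N$, and Lemma 1 gives

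$$\Delta\le\hat\Delta+4\delta_N\le\eta .\tag{6}$$

Consequently,

$$v_0^{-1}\omega(\Delta)+2\delta_N\le\hat t\le\psi(\eta)+2\delta_N.\tag{7}$$

*Step 3: the tail of the retained values.* Let $y\ge y_0$. Since $\mathbb E|g|+\mathbb E|\xi|\le3\mathbb E|Y|$, Markov's inequality gives

$$\mathbb P(B_y)\ge1-\mathbb P(|g|>y-1)-\mathbb P(|\xi|>y-1)-\mathbb P(|h|>1)\ge\tfrac12 .$$

By (5), $\omega(Q(B_y))\ge1/2$, so $Q(B_y)\ge v_0$. It follows from (3) that

$$Q(J_y)\le v_0^{-1}\{Q(U_y)Q(V_y)+\Delta\}.$$

If $|\hat g|>5y$ and $|Y|\le y$, then $J_y$ occurs. Using (5) and the properties of a modulus,

$$\mathbb P(|\hat g|>5y)\le\mathbb P(|Y|>y)+\omega(Q(J_y))\le R(y)+v_0^{-1}\omega(\Delta).$$

By (7), the sample fraction with $|\hat g|>5y$ is at most $R(y)+\hat t$. After trimming, this fraction is at most $R(y)$.

*Step 4: the error.* Let $c(\cdot)$ clip its argument to $[-5M,5M]$, and let $\bar c$ be the sample mean of $c(\hat g)$. Steps 3, 2 and 1 give, respectively,

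$$\begin{aligned}
|\hat\theta_\psi-\bar c|&\le5M(\hat t+1/N)+5\int_M^\infty R(y)\,dy,\\
|\bar c-\mathbb Ec(\hat g)|&\le10M\delta_N,\\
\mathbb E|c(\hat g)-c(g)|&\le10M\omega(\varepsilon).
\end{aligned}$$

By conditional Jensen's inequality,

$$|\mathbb Ec(g)-\theta|\le\mathbb E(|Y|-5M)_+\le\int_M^\infty R(y)\,dy.$$

Add the four bounds, and use (7), $1/N\le\delta_N$ and $\omega(\varepsilon)\le\psi(\eta)$. $\square$

**Proof of Theorem 2.** Let $C$ be the constant of the law in Definition 1. Condition on $\hat g_N$, and apply Proposition 6 with the modulus $C\omega$ and $\varepsilon=\varepsilon(\hat g_N)$. Its hypotheses hold with probability tending to one, because $\eta\to0$ in probability and $\psi/\omega\to\infty$. Since $V_y\subset U_y$,

$$R(y)\le CS(y/C)+v_0^{-1}C^3\omega\big(S(y/C)^2\big).$$

The right side is deterministic and integrable. In (4), let $N\to\infty$ and then $M\to\infty$. $\square$

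**Proof of Theorem 5(a).** The derivation of (6) does not use (1). At a regular law with $\hat g=g$, it shows that $\hat t\to0$ in probability. The fitted values are bounded, so the estimator is sound.

For the error bound, apply Proposition 6 with $\omega(v)=Kv^\beta$ and $v_0=(4K)^{-1/\beta}$, taking $\varepsilon_0\le v_0$. Put $x=\varepsilon+\delta_N$, which is at most one. Below, $\lesssim$ hides constants depending only on $(\beta,q,K)$. In particular, $y_0\lesssim1$.

For $y\ge1$ we have $V_y\subset\{|\xi|>y\}\cup\{|h|>1\}$ and $V_y\subset U_y$. Therefore

$$R(y)\lesssim y^{-q}+y^{-\beta q(q+1)}+\big(y^{-q}\min\{y^{-q},x\}\big)^\beta.\tag{8}$$

Set $\gamma=\beta-\rho=\max\{\beta/q,\ 1/q-\beta\}$. Averaging the two entries with weights $q/(q+1)$ and $1/(q+1)$ shows that $\gamma\ge1/(q(q+1))$.

Take $M=y_0x^{-\gamma}$. The first term of (4) is $\lesssim Mx^\beta\lesssim x^\rho$. The first two terms of (8) have exponents below $-1$ and are at most $x^\beta$ at $y=M$. Their integrals over $[M,\infty)$ are thus also $\lesssim Mx^\beta$.

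For the third term there are two cases.

- If $q\beta<1$, split the integral at $x^{-1/q}$. Both parts are $\lesssim x^{2\beta-1/q}$, since $2q\beta>1$.
- If $q\beta\ge1$, use $\min\{y^{-q},x\}\le y^{-1}x^{1-1/q}$. The integral over $[1,\infty)$ is then $\lesssim x^{\beta(1-1/q)}$.

Each bound is at most a constant times $x^\rho$. $\square$

### B. Proofs of the Lower Bounds

We work with a scalar covariate $Z$ that is uniform on $[0,1)$. For standard Gaussian $\mathbf Z$, let $Z$ be the normal distribution function evaluated at the first coordinate. The other coordinates act as independent randomization.

A *template* is a pair of functions $(\Pi,G)$ of $(z,u)\in[0,1)^2$, constant on the cells of a finite rectangular grid, with $0<\Pi\le1/2$. Together with independent noise $\xi\sim F$, it defines two kinds of law.

- **The realization at frequency $\kappa$.** Cut each $z$-interval of the grid into $\kappa$ equal pieces. Let $u_\kappa(z)\in[0,1)$ be the relative position of $z$ within its piece. Set $(\pi,g)(z)=(\Pi,G)(z,u_\kappa(z))$ and $Y=g(Z)+\xi$. Each grid cell becomes a covariate set whose length equals the cell's area.
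- **The averaged law.** Its propensity score is $\bar\pi(z)=\int\Pi(z,u)\,du$. Its outcome is $Y=X+\xi$, where

$$\mathbb P(X=x\mid Z=z,T)=\frac1{\bar\pi(z)}\int\Pi(z,u)\mathbf 1_{\{G(z,u)=x\}}\,du .$$

Realizations always satisfy Assumption 2. The averaged law need not, and our templates are designed so that it does. The next lemma is a form of Fejér's lemma on rapidly oscillating functions.

**Lemma 7.** Fix $N$ and a measurable function $f$ of the observed sample with values in $[0,1]$. As $\kappa\to\infty$, its expectation under the realization converges to its expectation under the averaged law.

**Proof.** Mark each untreated unit by $\varnothing$, and each treated unit by its outcome before $\xi$ is added. There are finitely many marks $o$. Let $\phi_o^\kappa(z)$ and $\bar\phi_o(z)$ be their conditional probabilities given $Z=z$ under the two laws.

These functions have equal integrals over each piece. Their integrals over any interval therefore differ by at most $2/\kappa$. Hence, for any marks $o_1,\dots,o_N$,

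$$\int\chi(z)\prod_m\phi^\kappa_{o_m}(z_m)\,dz\longrightarrow\int\chi(z)\prod_m\bar\phi_{o_m}(z_m)\,dz$$

whenever $\chi$ is the indicator of a box in $[0,1)^N$. Such indicators span a dense subspace of $L^1$, and the products are bounded by one. The convergence thus holds for every $\chi\in L^1$.

Take $\chi$ to be the conditional expectation of $f$ given covariates and marks, which is the same under both laws. Summing over the marks completes the proof. $\square$

**Proof of Theorem 5(b).** Take $\xi=0$ and put $e=\varepsilon/2$, with $\varepsilon_0$ sufficiently small. We use one template for each term of $\rho$.

*First template.* Let $w=e^\beta$ and $y=w^{-1/q}$. Divide the $u$-axis, in the same way for all $z$, as follows.

| Area | $\Pi$ | $G$ |
|---|---|---|
| $w$ | $e/w$ | $y$ |
| $2e$ | $1/2$ | $-y$ |
| $1-w-2e$ | $1/2$ | $0$ |

Both nonzero outcomes have treated mass $e$. Under the averaged law, $Y$ is therefore symmetric and independent of $(Z,T)$. This law is regular, with regression $\bar g=0$ and mean $\bar\theta=0$. Every realization has $\varepsilon(\bar g)=2e$ and

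$$\theta-\bar\theta=y(w-2e)\ge\tfrac12e^{\beta(1-1/q)}.$$

It also has $|Y|\le y$ and $\mathbb P(Y\ne0)\le2y^{-q}$, which gives the tail bound.

*Second template.* Let $w=e^{2\beta}$ and $y=e^{-1/q}$. Let $\zeta$ equal $y$ or $-y$ with probability $e$ each, and zero otherwise. Fix an interval $I$ of length $w+2e(1-e)$. For $z\notin I$, set $\Pi=1/2$ and let $G(z,\cdot)$ have the law of $\zeta$. Divide $I\times[0,1)$ along the $u$-axis as follows.

| Area | $\Pi$ | $G$ | Treated mass |
|---|---|---|---|
| $w$ | $e^2/w$ | $0$ | $e^2$ |
| $2e(1-2e)$ | $1/2$ | $y$ | $e(1-2e)$ |
| $2e^2$ | $1/2$ | $2y$ | $e^2$ |

The averaged law has $Y=y\mathbf 1_I(Z)+\zeta$, with $\zeta$ independent of $(Z,T)$. It is regular, with $\bar g=y\mathbf 1_I$. Every realization has $\varepsilon(\bar g)\le e+2e^2\le2e$ and $\theta=2ey$. Thus

$$\bar\theta-\theta=y(w-2e^2)\ge\tfrac12e^{2\beta-1/q}.$$

The tail bound follows from

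$$|Y|\le2y,\qquad \mathbb P(Y\neq0)\le4y^{-q},\qquad \mathbb P(|Y|>y)=2e^2\le4(2y)^{-q}.$$

*Conclusion.* In both templates, $\Pi=1/2$ except on one set of treated mass $v_*$ and area $v_*^\beta$, where $v_*$ is $e$ or $e^2$. A subset of it with treated mass $v$ has length $vv_*^{\beta-1}\le v^\beta$. Every realization therefore satisfies the overlap bound with constant $3$, and belongs to $\mathcal P_K$.

Choose the template whose exponent is $\rho$, and supply the input $\bar g$. The gap $|\theta-\bar\theta|$ is at least $\varepsilon^\rho/4$. By soundness, for all large $N$ the event $|\tilde\theta_N-\bar\theta|\le\varepsilon^\rho/8$ has probability above $0.9$ under the averaged law. By Lemma 7, the same holds under some realization. $\square$

**Proof of Theorem 3.** We apply the idea of the second template at many outcome levels at once. We then repeat it on smaller and smaller sets.

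*Step 1: outcome levels.* We have $\omega(v)/v\to\infty$ as $v\downarrow0$. Otherwise $\omega(v)\le cv$ for some $c$, and $\mathcal I$ would be finite. Thus the nonincreasing right derivative $\omega'(v)$ also tends to infinity as $v\downarrow0$. For large integers $k$, define

$$y_k=\mathrm{Leb}\{y\ge0:S(y)>2^{-k}\},\qquad w_k=\omega(4^{-k})-\omega(4^{-k-1}),\qquad t_k=4^{-k}/w_k .$$

Then $y_k\uparrow\infty$. Since $w_k\ge\frac34\,4^{-k}\omega'(4^{-k})$, we have $w_k>0$ and $t_k\to0$. Moreover,

$$\sum_k2^{-k}y_k\le2\int_0^\infty S(y)\,dy<\infty,\qquad \sum_{k\ge L}w_ky_k=\infty\ \text{ for every large }L.\tag{9}$$

Both statements follow by exchanging sum and integral. For the second, suppose $S(y)\le2^{-L}$. The sum of $w_k$ over all $k$ with $2^{-k}<S(y)$ telescopes. It is at least $\omega(S(y)^2/4)\ge\omega(S(y)^2)/4$, whose integral over such $y$ diverges.

*Step 2: parameters of stage $j$.* Put $s_j=2^{-j-1}$. Start with $\pi_0=1/2$, $g_0=0$, $b_0=1$ and $N_0=1$. Stage $j$ will produce step functions $(\pi_j,g_j)$ with $\pi_j=s_j$ on $[0,b_j)$.

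Choose $L$ larger than all indices used at earlier stages, and put $\ell_j=\omega(4^{-L})+2^{3-L}$. By Step 1, we can take $L$ so large that:

- (i) $\ell_j\le\min\{b_{j-1},\,2^{-j}/N_{j-1}\}$;
- (ii) $0<t_k\le s_j$ for all $k\ge L$;
- (iii) $v/s_j\le2^{-j}\omega(v)$ for $0\le v\le\ell_j$;
- (iv) $y_L\ge2y_k$ for every index $k$ used earlier;
- (v) $\sum_{k\ge L}2^{-k}y_k\le2^{-j}$.

By (9), there is a finite block $\mathcal K_j=\{L,\dots,L'\}$ with

$$s_j\sum_{k\in\mathcal K_j}w_ky_k\ge j+2+\mathbb E|g_{j-1}|.\tag{10}$$

Set $b_j=2^{-L}$. Immediately to the right of $[0,b_j)$, place consecutive intervals $I_k$, $k\in\mathcal K_j$, of lengths

$$|I_k|=s_jw_k+2^{-k}(1-2^{-k}).$$

Let $H_j$ be their union together with $[0,b_j)$. Its length is at most $\omega(4^{-L})+3\cdot2^{-L}\le\ell_j$. By (i), $H_j\subset[0,b_{j-1})$. Put $\mu_j=\sum_{k\in\mathcal K_j}y_k\mathbf 1_{I_k}$.

*Step 3: the template of stage $j$.* Let a random *label* $\Lambda$ equal $l\in\mathcal K_j$ with probability $2^{-l}$. Otherwise let it equal a symbol $*$, with $y_*=0$. For each $z$, divide the $u$-axis into one interval per label. On the interval with label $l$, set

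$$G(z,u)=g_{j-1}(z)+\mu_j(z)-y_l .$$

The lengths and propensity scores are as follows.

| Position | Label | Length in $u$ | $\Pi$ |
|---|---|---|---|
| $z\notin H_j$ | any $l$ | $\mathbb P(\Lambda=l)$ | $\pi_{j-1}(z)$ |
| $z<b_j$ | any $l$ | $\mathbb P(\Lambda=l)$ | $s_j$ |
| $z\in I_k$ | $l\ne k$ | $2^{-k}\mathbb P(\Lambda=l)/\lvert I_k\rvert$ | $s_j$ |
| $z\in I_k$ | $l=k$ | $s_jw_k/\lvert I_k\rvert$ | $t_k$ |

The lengths sum to one for every $z$. We call the set in the last row the *rare set* of level $k$. It has area $s_jw_k$, and $G=g_{j-1}$ on it.

For $z\in I_k$, length times propensity score equals $s_j2^{-k}\mathbb P(\Lambda=l)/|I_k|$ for every label $l$. This includes $l=k$, because $w_kt_k=4^{-k}$. So at every $z$, the label of a treated unit has the law of $\Lambda$.

The averaged law therefore has

$$Y=g_{j-1}(Z)+\mu_j(Z)-y_\Lambda+\xi,$$

with $\xi-y_\Lambda$ independent of $(Z,T)$. It is regular. Denote its propensity score by $\bar\pi_j$. Its regression is

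$$\bar g_j=g_{j-1}+\mu_j-\mathbb Ey_\Lambda ,$$

and its mean is at least $j+1$, by (10) and (v).

Give the estimator the inputs $(\bar g_j,\bar\pi_j)$. By soundness, there is $N_j>N_{j-1}$ such that

$$\mathbb P(\tilde\theta_{N_j}>j)>1-2^{-j}\tag{11}$$

under the averaged law. These inputs do not depend on the frequency. By Lemma 7, (11) also holds under some realization, with the same inputs. Let $(\pi_j,g_j)$ be that realization.

*Step 4: the limiting law.* Stage $j$ changes the functions only on $H_j$ and at points whose label is not $*$. This set has length at most $\ell_j$, and $\sum_j\ell_j<\infty$. By the Borel–Cantelli lemma, $(\pi_j,g_j)(z)$ is eventually constant for almost every $z$.

Call the limit $(\pi,g)$, and set $Y=g(Z)+\xi$ with independent $\xi\sim F$. Then $0<\pi\le1/2$ almost surely, and Assumption 2 holds.

By (i), samples of size $N_j$ from the stage-$j$ law and the limiting law can be coupled to differ with probability at most $N_j\sum_{i>j}\ell_i\le2^{-j}$. Hence (11) gives $\mathbb P(\tilde\theta_{N_j}>j)\ge1-2^{1-j}$ under the limiting law.

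*Step 5: the overlap condition.* Fix a Borel set $A$, and write $v=Q(Z\in A)$. We split $A$ into three kinds of part.

Outside $H_1$, $\pi=1/2$. This part has length at most $2v\le2\omega(v)/\omega(1)$.

On $H_j\setminus H_{j+1}$, apart from the rare sets, $\pi=s_j$. The part of $A$ lying there has treated mass at most $\min\{v,\ell_j\}$. By (iii), its length is at most $2^{-j}\omega(v)$.

The intersection of $A$ with the rare set of level $k$ has length $x_kw_k$ and treated mass $x_k4^{-k}$, for some $x_k\in[0,1]$. Define $x(u)=x_k$ on $(4^{-k-1},4^{-k}]$ for the levels used, and $x(u)=0$ elsewhere. Since $\omega'$ is nonincreasing and $0\le x\le1$,

$$\sum_kx_kw_k=\int x(u)\omega'(u)\,du\le\omega\Big(\int x(u)\,du\Big)\le\omega(v).$$

Adding the parts proves (1).

*Step 6: the tail condition.* For $k\in\mathcal K_j$, let $E_k$ contain the points that lie in $I_k$ or carry the label $k$ at stage $j$, excluding the rare set of level $k$. By the table, $E_k$ has length at most $2^{-k}$ inside $I_k$ and at most $2\cdot2^{-k}$ outside it.

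The increment $g_j-g_{j-1}$ vanishes on the rare sets of stage $j$. Elsewhere it is a difference $\mu_j-y_l$ of nonnegative numbers. Thus

$$|g_j(z)-g_{j-1}(z)|\le\max\{y_k:k\in\mathcal K_j,\ z\in E_k\},$$

where an empty maximum is zero. By (iv), each nonzero maximum is at least twice every earlier one. Hence

$$\Gamma(z):=\sum_j|g_j(z)-g_{j-1}(z)|\le2\sup\{y_k:z\in E_k\}.$$

Since $y_k>y$ implies $2^{-k}<S(y)$,

$$\mathbb P(\Gamma>2y)\le\sum_{k:\,y_k>y}3\cdot2^{-k}\le6S(y).$$

Now $|Y|\le\Gamma+|\xi|$ and $\xi$ is bounded. So (2) holds with $C=\max\{6,\ 2+\|\xi\|_\infty,\ 1/S(1)\}$, and the limiting law belongs to $\mathcal P(\omega,S)$. As $\Gamma$ is integrable, dominated convergence also gives $\mathbb E|g_j-g|\to0$.

*Step 7: the inputs converge.* For $N_{j-1}<N\le N_j$, use $(\hat g_N,\hat\pi_N)=(\bar g_j,\bar\pi_j)$. The functions $\bar\pi_j$ and $\pi$ agree outside $H_j$, and both lie in $(0,s_j]$ on $H_j$. Hence $\|\bar\pi_j-\pi\|_\infty\le s_j$.

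The treated mass of $I_k$ is $s_j2^{-k}$, and later stages do not change it. By (v),

$$\mathbb E[T|\bar g_j-g|]\le\mathbb E|g_{j-1}-g|+\mathbb E[T\mu_j]+\mathbb Ey_\Lambda\le\mathbb E|g_{j-1}-g|+2^{1-j}\to0.$$

If the estimator is outcome-robust, carry out the construction with the inputs $(g_{j-1},\bar\pi_j)$ instead. Inequality (11) still holds, and now $\mathbb E|\hat g_N-g|\to0$ by Step 6. $\square$

### C. Proof of the Moment Threshold

**Proof of Corollary 4.** Suppose that $a(2q-1)\ge1$, and fix a law with the stated moments. Define

$$\omega(v)=\inf_{\lambda>0}\{\lambda v+\mathbb P(\pi<1/\lambda)\},\qquad S(y)=\max\{\mathbb P(|Y|>y),\,\exp(-y)\}.$$

The function $\omega$ is concave and at least $\min\{v,1\}$. Markov's inequality with $\lambda=v^{-1/(1+a)}$ gives $\omega(v)=O(v^{a/(1+a)})$. So $\omega$ is a modulus, and $\psi(v)=1/\log(1+1/v)$ satisfies $\psi/\omega\to\infty$.

Splitting a set according to whether $\pi\ge1/\lambda$ proves (1) with $C=1$. Condition (2) is immediate. Taking $\lambda=y^{2q-1}$ yields

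$$\mathcal I(\omega,S)\le\int_0^\infty y^{2q-1}S(y)^2\,dy+\mathbb E\pi^{-1/(2q-1)}.$$

The integral is finite because $y^qS(y)$ is bounded and $y^{q-1}S(y)$ is integrable. The expectation is at most $\mathbb E\pi^{-a}$. Theorem 2 and Stone's theorem give consistency.

Conversely, suppose that $a(2q-1)<1$. Choose $a'>a$ and $q'>q$ with $a'(2q'-1)\le1$, and set

$$\omega(v)=v^{a'/(1+a')},\qquad S(y)=\min\{1,y^{-q'}\}.$$

Then $\mathcal I(\omega,S)=\infty$, since $2q'a'/(1+a')\le1$.

Every law in $\mathcal P(\omega,S)$ has $\mathbb E|Y|^q<\infty$. Applying (1) to $\{\pi\le t\}$, whose treated mass is at most $t\,\mathbb P(\pi\le t)$, gives $\mathbb P(\pi\le t)\le C^{1+a'}t^{a'}$. Thus $\mathbb E\pi^{-a}<\infty$ as well. The moment class contains $\mathcal P(\omega,S)$, so Theorem 3 excludes a consistent estimator. $\square$
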